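\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[title]{appendix}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\bx{\mathbf x}
\def\bE{\mathbf E}
\def\RR{\mathbb R}
\def\cL{\mathcal L}
\def\cP{\mathcal P}
\def\cI{\mathcal I}
\def\cV{\mathcal V}
\def\cU{\mathcal U}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{The Exact Minimax Risk of Inverse Regression\\ and the Optimal Overlapping of Slices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sliced inverse regression (SIR) estimates the effective dimension reduction
space from averages over disjoint slices, and it has been observed to improve
when the slices overlap. We determine how much overlapping gains and where
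all improvement ends. For multiple index models with normal predictors of
growing dimension and a weak signal, we find the minimax risk over all
estimators, with its exact constant. It solves one scalar equation in the
dimension $p$, the total signal $n\lambda$ and the roughness $J$ of the inverse
regression curve. When $J$ is at least of order $p$, it has a phase transition
at $c_s(n\lambda)^2=pJ$, where $c_s$ is explicit. One overlapping algorithm
attains the minimax risk without knowing the signal, the roughness or the
smoothness, and it determines the dimensionality down to the transition. For
rough curves with one derivative, the worst case risk of SIR is at least $15/8$
times the minimax risk for every number of slices up to $\sqrt n$, while plain
overlapping brings this factor below $1.14$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A regression of a scalar response $y$ on many predictors $\bx\in\RR^p$ becomes
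tractable when the response depends on only a few linear combinations of them.
This is expressed by the multiple index model
\begin{equation}\label{model}
y=f(B^\top\bx,\epsilon),
\end{equation}
in which $B$ is a $p\times K$ matrix, $f$ is unknown and $\epsilon$ is
independent of $\bx$. The object to be estimated is the column space $S$ of
$B$, known as the effective dimension reduction (EDR) space.

Sliced inverse regression (SIR) \cite{Li} sorts the data by the response, cuts
them into $H$ slices and extracts the principal directions of the slice means.
Classical asymptotics give little guidance on slicing, because root-$n$
consistency holds for a very wide range of $H$ \cite{HC,ZN}. Several methods
therefore combine different slicings, among them cumulative slicing \cite{ZZF}
and fused estimation \cite{CZ}. Zhang, Yu and Wu \cite{ZYW} proposed
overlapping SIR (OSIR), in which adjacent slices share observations. They
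proved root-$n$ consistency, found gains in simulations and explained the gains
by a heuristic signal to noise argument. Their work leaves three questions.
Is overlapping provably better than slicing? What is the best way to overlap,
and can any other estimator beat it? What is the best way to determine $K$?

The existing optimality theory does not reach these questions. Let $\lambda$ be
the smallest nonzero eigenvalue of the SIR problem. Lin, Li, Huang and Liu
\cite{LLHL} and Huang, Tian and Lin \cite{HTL} showed that the minimax risk per
direction has order $p/(n\lambda)$, and \cite{HTL} showed that small $\lambda$
is typical once there are several indices. These results leave constants
undetermined. They also assume that, for fixed $K$, a bounded number of slices
resolves the inverse regression curve, which removes the difficulty that
overlapping is meant to address.

In this paper we answer the three questions for normal predictors and weak
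signals. We allow the curve to oscillate at a typical frequency $J$ and prove
that the minimax risk is asymptotically the solution $r$ of
\begin{equation}\label{introeq}
r\,\frac{(n\lambda)^2}{J}\,A\Big(\frac{(1-r)n\lambda}{J}\Big)=p ,
\end{equation}
where $A$ is an explicit function. If there is no solution in $(0,1)$, no
estimator beats a random guess in the worst case. The ratios among $p$,
$n\lambda$ and $J$ are unrestricted. The lower bound holds for all estimators,
including those based on higher moments or on forward regression. The upper
bound is attained by an overlapping algorithm that has no number of slices and
no overlapping level to choose. To our knowledge, neither the constant nor the
dependence on $J$ was known, even for $K=1$.

The paper is arranged as follows. Section \ref{sec:sir} reviews SIR and OSIR
and fixes the model class. Section \ref{sec:opt} presents the minimax theorem,
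the algorithm and the determination of $K$. Section \ref{sec:connect} measures
SIR and OSIR against the optimum and discusses related work. Section
\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Sliced Inverse Regression}
\label{sec:sir}

Let $\bx\sim N(\mu,\Sigma)$, with $\mu$ and the invertible matrix $\Sigma$
unknown, and normalize $B$ by $B^\top\Sigma B=I$. Assume that $y$ has a
continuous distribution function $F$. Put
\[
z=B^\top(\bx-\mu),\qquad u=F(y),\qquad m(u)=\bE(z\,|\,u),\qquad
\Gamma=\int_0^1 mm^\top du .
\]
Thus $m$ is the standardized inverse regression curve on the quantile scale,
and the eigenvalues of $\Gamma$ are the $K$ leading eigenvalues of the
population SIR problem.

Given $n$ independent observations, let $X$ have as its rows the predictors
$\bx_{(1)},\dots,\bx_{(n)}$, sorted by their responses, and let $\hat\Sigma$ be
their sample covariance matrix. Both SIR and OSIR take the $K$ leading
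eigenvectors of
\begin{equation}\label{eig}
X^\top WX\beta=\rho\,\hat\Sigma\beta
\end{equation}
for a fixed $n\times n$ matrix $W$. For a set of ranks $R$, write
$\Pi_R=\mathbf 1_R\mathbf 1_R^\top/|R|$. SIR with $H$ slices, and OSIR with
one point per base slice and overlapping level $L$, use respectively
\begin{equation}\label{Ws}
W=\sum_{k=1}^H\Pi_{((k-1)n/H,\,kn/H]}-\Pi_{[1,n]},\qquad
W=\frac1{L+1}\sum_{k=1-L}^{n}\Pi_{[k,k+L]\cap[1,n]}-\Pi_{[1,n]} .
\end{equation}

We measure the error of a $K$-dimensional estimate $\hat S$ by one minus the
trace correlation,
\[
\cL(\hat S)=1-\tr(P\hat P)/K=\|P-\hat P\|_F^2/(2K),
\]
where $P$ and $\hat P$ are the orthogonal projections onto $\Sigma^{1/2}S$ and
$\Sigma^{1/2}\hat S$. A uniformly random $\hat P$ has expected loss $1-K/p$.

Expand $m=\sum_{j\ge1}\theta_j\phi_j$, where $\phi_j(u)=\sqrt2\cos(\pi ju)$ and
$\theta_j\in\RR^K$. Fix $s\ge1$ and $\kappa>1$. The class
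$\cP_K=\cP_K(\lambda,J,s)$ consists of all the above models for which
\begin{equation}\label{class}
\lambda I\preceq\Gamma\preceq\kappa\lambda I,\qquad
\sum_{j\ge1}(j/J)^{2s}\theta_j\theta_j^\top\preceq\Gamma .
\end{equation}
The first condition is the coverage condition of \cite{LLHL}. The second bounds
the roughness of the curve relative to its size. For $s=1$ it says exactly that
$\int(a^\top m')^2\le(\pi J)^2\int(a^\top m)^2$ for all $a\in\RR^K$. Nothing
else is assumed about $f$. We write $\cP_0$ for the models in which $y$ is
independent of $\bx$.

Throughout, $K,s,\kappa$ are fixed, $\nu=n\lambda$, and $p,\lambda,J$ depend on
$n$ in any way such that
\begin{equation}\label{regime}
\lambda\to0,\quad J\to\infty,\quad p\le n/2,\quad
\frac{\min(p,\,n/J^2)}{(\log n)^C}\to\infty\ \text{ for every }C.
\end{equation}

\section{Optimal overlapping}
\label{sec:opt}

\subsection{Overlapping is a frequency filter}

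The vectors $e_j\in\RR^n$ with entries
$e_j(i)=\sqrt{2/n}\cos(\pi j(i-\frac12)/n)$, $1\le j\le n-1$, form an
orthonormal basis of $\mathbf 1^\perp$. We call a sequence $d=(d_j)$ of
nonnegative numbers a \emph{filter}, and set
\[
W_d=\sum_jd_je_je_j^\top,\qquad Y_j=X^\top e_j,\qquad
M_d=X^\top W_dX=\sum_jd_jY_jY_j^\top .
\]

\begin{proposition}\label{prop:filter}
The OSIR matrix in \eqref{Ws} with $L=1$ is $W_d$ with $d_j=\cos^2(\pi j/2n)$.
Every matrix $W_d$ is a polynomial in this one.
\end{proposition}

This is the spectral form of the difference identity in
\cite[Proposition 1]{ZYW}. It shows that filters are linear combinations of
repeated overlappings. We will see that no larger family of kernels is needed.

\subsection{The exact minimax risk}

For $x\ge0$ define
\[
A(x)=\inf\Big\{\int_0^\infty\frac{v(t)^2}{1+xv(t)}\,dt:\
v\ge0,\ \int_0^\infty v\,dt=1,\ \int_0^\infty t^{2s}v\,dt\le1\Big\}.
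\]
This problem has an explicit solution. Let $k(t)=(1-t^{2s})_+$. For $0\le c<1$
put
\begin{gather*}
\bar w=\frac{k}{1+\sqrt{1-ck}},\qquad \bar v=\frac{\bar w}{\sqrt{1-ck}},\\
F_0=\int_0^1\bar v\,dt,\qquad
T=\Big(F_0\Big/\int_0^1t^{2s}\bar v\,dt\Big)^{1/(2s)} .
\end{gather*}

\begin{proposition}\label{prop:var}
Every $x\ge0$ equals $cTF_0$ for some $c\in[0,1)$, and then
$v(t)=\bar v(t/T)/(TF_0)$ attains $A(x)$. The function
$w(t)=\bar w(t/T)/(TF_0)$ satisfies
\begin{equation}\label{saddle}
\Big(\int w\,d\pi\Big)^2\ge A(x)\Big(\int w^2dt+x\int w^2d\pi\Big)
\end{equation}
for every finite measure $\pi$ on $[0,\infty)$ with
$\int d\pi\ge\max(1,\int t^{2s}d\pi)$. The function $A$ is continuous and
nonincreasing, $A(x)\asymp1/(1+x)$, $xA(x)\le1$, $xA(x)\to1$ as $x\to\infty$,
and
\[
A(0)=c_s:=\frac{2(2s+1)}{(4s+1)^{1+1/(2s)}} .
\]
\end{proposition}

Both propositions are proved in Appendix \ref{app:props}. Let
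\[
\cI(q)=\frac{\nu^2}{J}A\Big(\frac{q\nu}{J}\Big),\qquad 0\le q\le1 .
\]
The map $r\mapsto r\,\cI(1-r)$ increases strictly from $0$ to $c_s\nu^2/J$ on
$[0,1]$. If $c_s\nu^2>pJ$, let $r^*$ be the unique solution of
$r\,\cI(1-r)=p$, which is \eqref{introeq}. Otherwise let $r^*=1$.

\begin{theorem}\label{thm:minimax}
Under \eqref{regime}, for every $K\ge1$,
\[
\inf_{\hat S}\ \sup_{\cP_K(\lambda,J,s)}\bE\,\cL(\hat S)=(1+o(1))\,r^* ,
\]
where the infimum is over all estimators. The same holds if $\mu$ and $\Sigma$
are known.
\end{theorem}

The upper bound is proved in Appendix \ref{app:upper} and the lower bound in
Appendix \ref{app:lower}. The properties of $A$ give the following description
of $r^*$.

\begin{enumerate}
\item Always $r^*\ge p/(p+\nu)$ and
$r^*\asymp\min\{1,\ p/\nu+pJ/\nu^2\}$. The known rate $p/(n\lambda)$ thus
acquires a second term, which dominates when $J\gg n\lambda$.
\item If $J=o(\nu)$, then $r^*\sim p/(p+n\lambda)$.
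\item If $\nu=o(J)$, then $r^*\sim\min\{1,\ pJ/(c_sn^2\lambda^2)\}$.
\item If $p=O(J)$, there is a sharp phase transition: $\limsup r^*<1$ if and
only if $\liminf c_sn^2\lambda^2/(pJ)>1$.
\end{enumerate}

When $\nu=O(J)$, a nearly least favorable curve has independent normal
coefficients $\theta_j$ with covariance about $v_jI/n$. Here
$v_j=(\nu/J)v(j/J)$, and $v$ is the minimizer at $x=(1-r^*)\nu/J$. The best
filter against this curve is $d_j=v_j/(1+v_j)$.

\subsection{An algorithm without tuning parameters}
\label{sec:alg}

The best filter depends on unknown quantities, and different EDR directions
may need different filters. We therefore collect the directions found by many
filters, and run inverse regression once more inside their span. The span has
dimension far below $p$, so a vanishing fraction of the data suffices for the
second run.

Let $b_n=\lceil\log\log n\rceil$ and $n_2=\lceil n/\log n\rceil$. Below, $N$
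ranges over the powers of two not exceeding $\sqrt n$, and $\eig_k$ denotes the
$k$th largest eigenvalue. Let $\mathcal D_n$ consist of the filters
\[
d_j=g(\lceil b_nj/N\rceil)\,\mathbf 1\{j\le N\},
\]
where $g:\{1,\dots,b_n\}\to\{0,1/b_n,\dots,1\}$ is nonincreasing and not
identically zero. There are at most $4^{b_n}\log_2n$ of them, which is bounded
by a power of $\log n$.

\medskip\noindent\emph{Step 1.} Use the first $n-n_2$ observations. For each
$d\in\mathcal D_n$, compute the $b_n$ leading eigenvectors of \eqref{eig} with
$W=W_d$. Let $\cV$ be the span of all these vectors.

\medskip\noindent\emph{Step 2.} Use the other $n_2$ observations. Replace $\bx$
by $V^\top\bx$, where the columns of $V$ are a basis of $\cV$, and standardize
these reduced predictors by their sample covariance matrix. Compute their
coefficients $Y_j'$ and
\[
T_N=\sum_{j\le N}(Y_j'Y_j'^\top-I),\qquad
\hat\nu=\max_N\{\eig_K(T_N)-p^{1/4}\sqrt N\}.
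\]
Let $\hat N$ be the smallest $N$ with $\eig_K(T_N)\ge\hat\nu/2$, or $1$ if
there is none. Transform the $K$ leading eigenvectors of $T_{\hat N}$ back to
$\RR^p$ and call their span $\hat S_*$.

\begin{theorem}\label{thm:adapt}
Under \eqref{regime},
$\sup_{\cP_K(\lambda,J,s)}\bE\,\cL(\hat S_*)\le(1+o(1))\,r^*$.
\end{theorem}

The algorithm uses none of $\lambda,J,s,\kappa,\mu,\Sigma$, so one estimator is
exactly minimax over all these classes. The proof, in Appendix \ref{app:upper},
also shows that if $\limsup r^*<1$, then with probability tending to one
\[
\cL(\hat S_*)^{1/2}\le\min_{S'\subset\cV,\ \dim S'=K}\cL(S')^{1/2}
+o(\sqrt{r^*}).
\]
This remains true if a polylogarithmic number of other estimates computed from
the first subsample, such as SIR or OSIR with favorite values of $H$ and $L$,
are added to $\cV$.

\subsection{Determining the dimensionality}

Step 1 and the matrices $T_N$ do not involve $K$. We estimate it by
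\[
\hat K=\max_N\#\{k:\ \eig_k(T_N)>p^{1/4}\sqrt N\}.
\]

\begin{theorem}\label{thm:dim}
Assume \eqref{regime}.
\begin{enumerate}
\item[(i)] If $\limsup r^*<1$, then $\Pr(\hat K=K)\to1$ uniformly over $\cP_K$,
for each $K\ge0$.
\item[(ii)] If $p=o(J)$ and $\limsup c_s\nu^2/(pJ)<1$, then for each $K\ge1$ no
estimator of the dimensionality is uniformly consistent over
$\cP_{K-1}\cup\cP_K$.
\end{enumerate}
\end{theorem}

For $p=o(J)$ the condition in (i) is $\liminf c_s\nu^2/(pJ)>1$. In that range
$\hat K$ is therefore optimal, including the constant. The proof is in Appendix
\ref{app:dim}.

\section{Connections with existing methods}
\label{sec:connect}

Theorem \ref{thm:minimax} supplies a benchmark for the two estimators in
\eqref{Ws}. We make the comparison for a single index, in the range where
consistent estimation is possible and the risk is governed by roughness.

\begin{theorem}\label{thm:compare}
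Assume \eqref{regime}, $K=1$, $\nu=o(J)$ and $pJ=o(\nu^2)$.
\begin{enumerate}
\item[(i)] For every sequence $2\le H\le\sqrt n$, SIR with $H$ slices satisfies
\[
\sup_{\cP_1}\bE\,\cL\ge\Big(\frac{(2s+1)(4s+1)}{8s^2}-o(1)\Big)r^* .
\]
\item[(ii)] If $s=1$, OSIR with one point per base slice and
$L\sim\sqrt{12/5}\;n/(\pi J)$ satisfies
\[
\sup_{\cP_1}\bE\,\cL\le\Big(\frac{5\pi}{8\sqrt3}+o(1)\Big)r^* .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:compare}. The factor in (i) exceeds one for
every $s$. For $s=1$ the two factors are $1.875$ and about $1.134$. In this
range, then, the overlapping of \cite{ZYW} lowers the worst case risk of the
best tuned SIR by more than $39\%$, and no estimator can lower it by a further
$12\%$. The variance reduction behind (ii) is the factor $2/3$ known for
overlapping batch means \cite{MS}.

The closest mathematical results concern weighted principal components. Hong,
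Yang, Fessler and Balzano \cite{HYFB} computed the accuracy of weighted PCA, and
its optimal weights, for finitely many known noise levels and proportional
dimensions. Behne and Reeves \cite{BR} proved that this accuracy is Bayes
optimal under normal priors. Their equation for the accuracy has the form
$r\sum_jv_j^2/(1+(1-r)v_j)=p$ with given $v_j$, and \eqref{introeq} is that
equation at the least favorable spectrum. Our Lemmas \ref{lem:res} and
\ref{lem:vec} extend the calculation to arbitrary aspect ratios and vanishing
risk, by the resolvent method familiar from \cite{BN}. The transition is of the
type discovered in \cite{BBP}. The further work needed here is to treat every
curve in the class with an unknown, matrix valued spectrum, and to pass between
the matrix model and the regression \eqref{model}. Exact thresholds for index
models with $n$ proportional to $p$, as in \cite{BKMMZ,KMP}, concern a fixed
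link function and so do not involve roughness.

The use of a normal least favorable prior goes back to Pinsker \cite{Pin}. At
$x=0$ the problem defining $A$ is the extremal problem of minimax signal
detection \cite{Erm}. The proof of Theorem \ref{thm:dim}(ii) uses the second
moment method for spiked models; see \cite{PWBM}. Basis functions were used in
place of slices in \cite{BC}, weighted bases appear for instrumental variables
in \cite{CT}, and sample splitting was used to select among SIR estimates in
\cite{LLHL}.

\section{Conclusions and Discussions}
\label{sec:conclusion}

We found the exact minimax risk for estimating the EDR space under a weak
signal, and showed that overlapping attains it adaptively. For rough curves,
disjoint slices lose a constant factor that tuning does not remove, and plain
overlapping recovers most of that loss.

The results have several limits. They are asymptotic, and the family
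$\mathcal D_n$ was chosen for ease of proof; we have not studied its behavior
in finite samples. The predictors are normal, $p$ must grow, and $J$ must stay
below $\sqrt n$. The sharpness of the threshold for determining $K$ is proved
only for $p=o(J)$. Finally, the coverage condition in \eqref{class} excludes the
symmetric models on which SIR degenerates. An exact theory for those models
would have to filter second or higher moments.

\begin{appendices}

\section{Proofs of Propositions \ref{prop:filter} and \ref{prop:var}}
\label{app:props}

\begin{proof}[Proof of Proposition \ref{prop:filter}]
For $L=1$ and $a\perp\mathbf 1$, \eqref{Ws} gives
$a^\top Wa=|a|^2-\frac14\sum_i(a_{i+1}-a_i)^2$, and $W\mathbf 1=0$. The
Laplacian of a path has eigenvectors $e_j$ with eigenvalues
$4\sin^2(\pi j/2n)$. The numbers $\cos^2(\pi j/2n)$ are distinct and nonzero,
so interpolation gives the second claim.
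\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:var}]
The map $c\mapsto cTF_0$ is continuous and vanishes at $0$. It tends to
infinity as $c\to1$, because $T\ge1$ and $\int_0^1t^{-s}dt=\infty$. So it takes
every value $x\ge0$. The definitions give $\int v=\int t^{2s}v=1$ and
$1-xw(t)=\sqrt{1-ck(t/T)}$. Hence
\[
w=\frac{v}{1+xv},\qquad 2w(t)-xw(t)^2=\frac{k(t/T)}{TF_0}.
\]
For a probability measure $\pi$ with $\int t^{2s}d\pi\le1$ we have
$\int k(t/T)\,d\pi\ge1-T^{-2s}$, with equality for $d\pi=v\,dt$. Therefore
\begin{equation}\label{linear}
2\int w\,d\pi-x\int w^2d\pi-\int w^2dt\ \ge\ \int\frac{v^2}{1+xv}\,dt .
\end{equation}
Since $g^2/(1+xg)\ge2wg-w^2(1+xg)$ for every $g\ge0$, taking $d\pi=g\,dt$ shows
that $v$ is a minimizer. The inequality $a^2/b\ge2a-b$ turns \eqref{linear}
into \eqref{saddle} for probability measures. Multiplying $\pi$ by a number
larger than one preserves \eqref{saddle}.

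Clearly $A$ is nonincreasing and $xA(x)\le1$. For any $x'$, the same argument
gives
\[
A(x)-|x'-x|\,\|w\|_\infty^2\le A(x')\le\int\frac{v^2}{1+x'v}\,dt,
\]
which proves continuity. For $T'>1$, a feasible density has mass at least
$\alpha=1-T'^{-2s}$ on $[0,T']$, so Jensen's inequality gives
$A(x)\ge\alpha^2/(T'+x\alpha)$. This proves $A(x)\asymp1/(1+x)$ and
$xA(x)\to1$. At $c=0$ we have $\bar v=k/2$ and $T^{2s}=4s+1$, and integration
gives $\int v^2=c_s$.
\end{proof}

\section{Three lemmas}
\label{app:lemmas}

We say that an event holds \emph{with high probability} (w.h.p.) if, for any
prescribed $a$, its probability is at least $1-n^{-a}$ for large $n$. Constants
$c,C>0$ may depend on $a$ and may change from line to line. For random
quantities, $O(\cdot)$ and $o(\cdot)$ denote deterministic bounds that hold
w.h.p., and $U\prec U'$ means $|U|\le(\log n)^CU'$ w.h.p. Since $\cL\le1$ and
$r^*\ge c/n$, the exceptional events do not affect the risks.

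We use without comment the Hoeffding, Bernstein, Hanson--Wright,
Sudakov--Fernique and Davis--Kahan inequalities and Gaussian concentration, all
in \cite{Ver}. We also use the standard bounds
$\|\hat\Sigma-I\|=O(\sqrt{p/n})$ for $\Sigma=I$, and
\begin{equation}\label{wishart}
\|GWG^\top-(\tr W)I\|=O(\sqrt{p\tr W}+p)
\end{equation}
for a standard normal matrix $G$ with $p$ rows and $0\preceq W\preceq I$.

The first lemma controls the effect of sorting. Call a deterministic
$n\times n$ matrix $W$ \emph{regular} if $0\preceq W\preceq I$,
$\tr W\prec\sqrt n$ and
\[
\sum_i|W_{ii}-n^{-1}\tr W|\le C(1+\sqrt{\tr W}).
\]
If $0\le d_j\le1$ and $d_j=0$ for $j>N$, where $N\prec\sqrt n$, then $W_d$ is
regular. Indeed, $(W_d)_{ii}-n^{-1}\tr W_d=(2n)^{-1/2}\sum_jd_je_{2j}(i)$, and
the Cauchy--Schwarz inequality applies. Note also that \eqref{class} and
Jensen's inequality give $\int|m'|^2\le\pi^2J^2\tr\Gamma$.

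\begin{lemma}\label{lem:sort}
Let $(z_i,u_i)$, $i\le n$, be i.i.d., with $z_i\sim N(0,I_k)$, $k\prec1$, and
$u_i$ uniform on $[0,1]$. Suppose that $m(u)=\bE(z|u)=\sum_j\theta_j\phi_j(u)$
satisfies $\int|m|^2\le C\lambda$ and $\int|m'|^2\le C\lambda J^2$. Sort by
$u$, and let $Z$ and $\bar Z$ have rows $z_{(i)}$ and $m(u_{(i)})$. Let
$\tilde m$ equal $m(u_{(i)})$ on $((i-1)/n,i/n]$.
\begin{enumerate}
\item[(a)] For regular $W$,
\begin{multline*}
\|Z^\top WZ-\bar Z^\top W\bar Z-(\tr W)I\|\\
\prec(1+\tr W+\|\bar Z^\top W\bar Z\|)^{1/2}+(\tr W)\int|m|^2 .
\end{multline*}
\item[(b)] $\int|\tilde m-m|^2\prec n^{-1}\int|m'|^2$. Consequently
$\|\bar Z\|^2=O(\nu)$, and
$\sum_{j\le N}|\bar Z^\top e_j-\sqrt n\,\theta_j|^2=o(\nu)$ for
$N\prec\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By polarization it suffices to take $k=1$. Given the $u_i$, the entries of
$Z^\circ=Z-\bar Z$ are independent and centered, with variances $\sigma_i^2$.
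Since $\bE e^{z^2/4}=\sqrt2$, Markov's inequality gives
$\max_i\bE(e^{z^2/4}|u_i)\le n^C$ w.h.p. The conditional subgaussian norms are
then $O(\sqrt{\log n})$. Thus
\[
\bar Z^\top WZ^\circ\prec|W\bar Z|\le(\bar Z^\top W\bar Z)^{1/2},\qquad
Z^{\circ\top}WZ^\circ-\sum_iW_{ii}\sigma_i^2\prec\|W\|_F\le\sqrt{\tr W}.
\]
As $\sigma_i^2\prec1$, regularity allows us to replace $W_{ii}$ by
$n^{-1}\tr W$. By Jensen's inequality $\mathrm{Var}(z|u)$ is subexponential.
Its mean is $1-\int m^2$, so
$n^{-1}\sum_i\sigma_i^2-1+\int m^2\prec n^{-1/2}$. This proves (a).

(b) Let $\delta=\max_i|u_{(i)}-i/n|+1/n\prec n^{-1/2}$. Then
$|\tilde m(t)-m(t)|^2\le\delta\int_{|t'-t|\le\delta}|m'(t')|^2dt'$. Integration
gives the first claim, and so $\int|\tilde m-m|^2=o(\lambda)$ by
\eqref{regime}. The rest follows from Bessel's inequality and the identity
\[
\sqrt n\int\tilde m\phi_j=\frac{\sin(\pi j/2n)}{\pi j/2n}\,\bar Z^\top e_j .
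\qedhere
\]
\end{proof}

In the next two lemmas, $\omega_1,\dots,\omega_N\ge0$, with $N\le n$, are
deterministic and satisfy
\begin{equation}\label{omega}
\max_j\omega_j\le C,\qquad(\max_j\omega_j)\sum_j\omega_j\le Cp,\qquad
\sum_j\omega_j^2\le(1-c)p .
\end{equation}
We put $d_j=\omega_j/(1+\omega_j)$ and $D=\mathrm{diag}(d_j)$. No relation
between $N$ and $p$ is required.

\begin{lemma}\label{lem:res}
Let $G$ be a $p\times N$ standard normal matrix and
$\rho_0=p+\sum_j\omega_j$. There is a constant $\gamma>0$ such that
$GDG^\top\preceq(\rho_0-\gamma p)I$ w.h.p. Moreover, with
$R=(\rho_0I-GDG^\top)^{-1}$, every deterministic unit vector $h\in\RR^N$
satisfies
\begin{align*}
h^\top G^\top RGh&=\sum_jh_j^2(1+\omega_j)+o(1),\\
|RGh|^2&=\frac{\sum_jh_j^2(1+\omega_j)^2+o(1)}{p-\sum_j\omega_j^2}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\Theta(\tau)=p/\tau+\sum_jd_j/(1-\tau d_j)$. Then $\Theta(1)=\rho_0$ and
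$-\Theta'(1)=p-\sum_j\omega_j^2$. By \eqref{omega} there is a constant
$\tau_1>1$ such that, for $0<\tau\le\tau_1$,
\begin{equation}\label{slope}
1-\tau d_j\ge c,\qquad
-\tau^2\Theta'(\tau)=p-\sum_j\Big(\frac{\tau d_j}{1-\tau d_j}\Big)^2\ge cp .
\end{equation}
Hence $\Theta(\tau_1)\le\rho_0-5\gamma p$ for a constant $\gamma>0$.

\emph{The largest eigenvalue.} Let $g,g'$ be independent standard normal
vectors. For unit vectors $b$, the process $b^\top Ga$ has smaller increments
than $|a|\,g^\top b+g'^\top a$. Indeed, the difference of the squared
increments is
\[
(|a|-|a'|)^2+2(1-b^\top b')(|a||a'|-a^\top a')\ge0.
\]
For a unit vector $a$ we have
$1=\tau_1|D^{1/2}a|^2+|(I-\tau_1D)^{1/2}a|^2$. The Sudakov--Fernique and
Cauchy--Schwarz inequalities therefore give
\begin{align*}
\bE\|GD^{1/2}\|&\le\bE\max_{|a|=1}\big(|g|\,|D^{1/2}a|+g'^\top D^{1/2}a\big)\\
&\le\bE\Big(\frac{|g|^2}{\tau_1}+\sum_j\frac{d_jg_j'^2}{1-\tau_1d_j}\Big)^{1/2}
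\le\Theta(\tau_1)^{1/2}.
\end{align*}
The norm is $(\max d_j)^{1/2}$-Lipschitz in $G$, and $\rho_0\max d_j\le Cp$.
Thus $\|GD^{1/2}\|^2\le\rho_0-4\gamma p$ with probability at least
$1-e^{-cp}$.

\emph{Concentration.} Let $g_j$ be the columns of $G$. Let $\mathcal G$ be the
convex set on which $\|GD^{1/2}\|^2\le\rho_0-3\gamma p$ and
$|Gh|,|g_1|,\dots,|g_N|\le3\sqrt p$. Choose an $O(1)$-Lipschitz function
$0\le\chi(G)\le1$ that vanishes outside $\mathcal G$ and equals one when the
same bounds hold with $4\gamma p$ and $2\sqrt p$. Write
$\tilde\bE U=\bE(\chi U)/\bE\chi$. The cutoff and its derivatives contribute
errors $O(n^Ce^{-cp})$ below. These are smaller than every power of $1/n$, and
we omit them.

For $\rho\ge\rho_0-\gamma p$ let $R_\rho=(\rho I-GDG^\top)^{-1}$,
$\tau=\tr R_\rho$, $\bar\tau=\tilde\bE\tau$ and
$Q(\rho)=h^\top G^\top R_\rho Gh$. On $\mathcal G$ we have $\|R_\rho\|\le C/p$
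and $\|GD\|\le C\sqrt p$. So $\tau$ and $Q$ are bounded there. Their gradients
are $2R_\rho^2GD$ and $2R_\rho Gh\,(h+DG^\top R_\rho Gh)^\top$, which have
Frobenius norm $O(p^{-1/2})$. Gaussian concentration for bounded Lipschitz
extensions gives
\[
\tilde\bE(\tau-\bar\tau)^2\le C/p,\qquad Q-\tilde\bE Q\prec p^{-1/2}.
\]

\emph{The mean.} Let $h'$ be $h$ or a coordinate vector, and put
$\eta=G^\top R_\rho Gh'$. Gaussian integration by parts in the first factor $G$
gives
\[
\tilde\bE\eta=\tilde\bE\big(\tau h'+\tau D\eta+DG^\top R_\rho^2Gh'\big).
\]
On $\mathcal G$, the vectors $D\eta$ and $pDG^\top R_\rho^2Gh'$ have norm at
most $C$ and $j$th entry at most $Cd_j$ in absolute value. Therefore
\[
(I-\bar\tau D)\tilde\bE\eta=\bar\tau h'+\delta,\qquad
|\delta|\le Cp^{-1/2},\quad|\delta_j|\le Cd_jp^{-1/2}.
\]
Suppose that $\bar\tau\le\tau_1$. Taking $h'=h$ gives
\[
\tilde\bE Q=\Psi(\bar\tau)+O(p^{-1/2}),\qquad
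\Psi(\tau)=\sum_j\frac{h_j^2\tau}{1-\tau d_j}.
\]
Taking coordinate vectors, and using
$\rho\tau-\sum_jd_jg_j^\top R_\rho g_j=p$ and $\sum_jd_j^2\le p$, gives
\begin{equation}\label{selfcons}
\bar\tau\,(\rho-\Theta(\bar\tau))=O(\sqrt p).
\end{equation}
Since $\rho-\Theta(\tau_1)\ge4\gamma p$, this rules out $\bar\tau=\tau_1$. But
$\bar\tau$ is continuous in $\rho$ and tends to zero as $\rho\to\infty$. Hence
$\bar\tau<\tau_1$ for all $\rho\ge\rho_0-\gamma p$. Let
$\tau_\rho\in(0,\tau_1)$ solve $\Theta(\tau_\rho)=\rho$. By \eqref{slope},
$|\rho-\Theta(\bar\tau)|\ge cp|1/\bar\tau-1/\tau_\rho|$, so \eqref{selfcons}
yields $\bar\tau=\tau_\rho+O(p^{-1/2})$. We have proved
\[
Q(\rho)-\Psi(\tau_\rho)\prec p^{-1/2}.
\]

At $\rho=\rho_0$ this is the first formula. For the second, $Q$ is convex with
$Q'(\rho_0)=-|RGh|^2$, while $\rho\mapsto\Psi(\tau_\rho)$ has second derivative
$O(p^{-2})$ for $|\rho-\rho_0|\le p^{3/4}$. Comparing difference quotients at
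$\rho_0\pm p^{3/4}$ gives $Q'(\rho_0)=\Psi'(1)/\Theta'(1)+o(1/p)$, as required.
\end{proof}

\begin{lemma}\label{lem:vec}
Let $Y_j=(\xi_j,g_j)\in\RR^K\times\RR^{p-K}$, with $\xi_j$ deterministic and
$g_j$ independent standard normal. Define
\[
\Lambda=\frac1p\sum_j\omega_j(\xi_j\xi_j^\top-I),\qquad
\Delta=\frac{\sum_j\omega_j^2\xi_j\xi_j^\top}{p-\sum_j\omega_j^2},
\]
and suppose that $\|\Delta\|\le Cr$, where $0<r\le1$. Let $\tilde M$ be any
random symmetric matrix with
$\|\tilde M-\sum_jd_jY_jY_j^\top\|=o(p\sqrt r)$, and let $\cU$ be its leading
$K$-dimensional eigenspace. Then w.h.p.\ there is a matrix $E$ with
$E^\top E=\Delta+o(r)$ that has the following properties.
\begin{enumerate}
\item[(a)] If $|a|=1$ and $\Lambda a=a+o(1)$, there is a unit vector
$a'=a+o(1)$ such that $(a',Ea')$ lies within $o(\sqrt r)$ of $\cU$.
\item[(b)] If $\Lambda=I+o(1)$, then $(a,Ea)$ lies within $o(\sqrt r)$ of $\cU$
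for all unit vectors $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Xi$ and $G$ have columns $\xi_j$ and $g_j$, and let
$M=\sum_jd_jY_jY_j^\top$. Use Lemma \ref{lem:res} with $p-K$ in place of $p$,
and put $E=RGD\Xi^\top$. Then
\[
(M-\rho_0I)\binom IE=\binom{\Upsilon}{0},\qquad
\Upsilon=\Xi D\Xi^\top+\Xi DG^\top RGD\Xi^\top-\rho_0I .
\]
Note that $\|D\Xi^\top\|^2\le Cpr$ and
$d_j+d_j^2(1+\omega_j)=d_j(1+\omega_j)=\omega_j$. Lemma \ref{lem:res} and
polarization now give $E^\top E=\Delta+o(r)$ and
$\Upsilon=p(\Lambda-I)+o(p)$.

By interlacing, the eigenvalues of $\tilde M$ on $\cU^\perp$ are at most
$\rho_0-\gamma p/2$. Let $a_0$ be a unit eigenvector of the symmetric matrix
$\Upsilon$ with eigenvalue $\sigma=o(p)$, and let $\beta=(a_0,Ea_0)$. Then
\[
(\tilde M-(\rho_0+\sigma)I)\beta=(0,-\sigma Ea_0)+o(p\sqrt r)=o(p\sqrt r).
\]
So the component of $\beta$ in $\cU^\perp$ is $o(\sqrt r)$. This proves (b). In
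case (a), $|\Upsilon a|\le\eps_n^2p$ for some $\eps_n\to0$. Take for $a'$ the
normalized projection of $a$ onto the eigenvectors of $\Upsilon$ with
$|\sigma|\le\eps_np$.
\end{proof}

\section{Proof of Theorem \ref{thm:adapt}}
\label{app:upper}

Take any sequence of models in $\cP_K$. By affine equivariance we may assume
that $\mu=0$, $\Sigma=I$ and that $B$ consists of the first $K$ coordinate
vectors. Write $r=r^*$ and $q=1-r$. By passing to subsequences, assume
$r\to r_0$ and $\nu/J\to\zeta\in[0,\infty]$. There is nothing to prove if
$r_0=1$. So let $r_0<1$. Then $r\,\cI(q)=p$ and Proposition \ref{prop:var} give
\begin{equation}\label{orders}
r\asymp\frac{p(J+\nu)}{\nu^2},\qquad p=O(\nu),\qquad
\sqrt{J+\nu}=O(\nu/\sqrt p),\qquad p/n=o(r).
\end{equation}
Fix $\eps>0$ with $(1+\eps)r_0<1$.

\medskip\noindent\emph{A profile.} Put $x_n=q\nu/J$. There is a fixed
continuous, nonincreasing, compactly supported function $w\ge0$ with the
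following property. For large $n$, and all $\pi$ as in Proposition
\ref{prop:var} with mass at most $\kappa$,
\begin{equation}\label{profile}
\int w\,d\pi\ge c,\qquad
A(x_n)\Big(\int w^2dt+x_n\int w^2d\pi\Big)\le(1+\eps)\Big(\int w\,d\pi\Big)^2 .
\end{equation}
If $\zeta<\infty$, take the function of Proposition \ref{prop:var} at
$x=\lim x_n$. If $\zeta=\infty$, take $w\le1$ equal to one on $[0,T']$ for a
large $T'$. Then $\int w\,d\pi\ge1-T'^{-2s}$, and the left side of the second
inequality is at most $\int w\,d\pi+o(1)$, because $A(x_n)\le1/x_n$.

\medskip\noindent\emph{Analysis of Step 1.} The subsample has size
$(1-o(1))n$, and the difference from $n$ is absorbed in the error terms. Put
$w_j=w(j/J)$ and $V_j=n\theta_j\theta_j^\top$. Let $a_1,\dots,a_K$ be
orthonormal eigenvectors of $\sum_jw_jV_j$. Fix $k$. The measure
$\pi=\lambda^{-1}\sum_j(a_k^\top\theta_j)^2\delta_{j/J}$ is admissible in
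\eqref{profile}, by \eqref{class}. The eigenvalue belonging to $a_k$ is
$\nu\int w\,d\pi\asymp\nu$. Set
\[
t=\frac{p}{\nu\int w\,d\pi}=O(1),\qquad
\alpha_0=\frac{t^2J}{p}\int_0^\infty w^2,\qquad
\alpha_1=\frac{t^2\nu}{p}\int w^2d\pi .
\]
By \eqref{profile},
\begin{equation}\label{alphas}
\alpha_0+q\alpha_1\le(1+\eps)\,p/\cI(q)=(1+\eps)r .
\end{equation}

The function $w/(1+tw)$ is nonincreasing, and its modulus of continuity is at
most that of $w$. Since $b_n\to\infty$, some multiple $d$ of a filter in
$\mathcal D_n$, with $N\asymp J$, satisfies $d_j=tw_j/(1+tw_j)+o(t)$ uniformly
in $j$. Thus $\omega_j=d_j/(1-d_j)=tw_j+o(t)$, and $\omega_j=0$ for $j>N$. By
\eqref{orders}, $t^2(J+\nu)\asymp pr$. Hence
$p^{-1}\sum_j\omega_j^2=\alpha_0+o(r)$, and \eqref{omega} holds.

Write $Y_j=(\xi_j,g_j)$, where $\xi_j=Z^\top e_j$. The last $p-K$ coordinates
of $\bx$ are independent of $(z,y)$. So, given all $(z_i,y_i)$, the $g_j$ are
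independent standard normal. Apply Lemma \ref{lem:sort} to the filters
proportional to $\omega_j$ and to $\omega_j^2$. By \eqref{orders} and
\eqref{regime}, the error in its part (a) is $o(\nu)$. We obtain
\begin{gather*}
\Lambda=\frac tp\sum_jw_jV_j+o(1),\\
\sum_j\omega_j^2\xi_j\xi_j^\top=t^2\sum_jw_j^2(I+V_j)+o(pr).
\end{gather*}
Therefore $\Lambda a_k=a_k+o(1)$, $\|\Delta\|=O(r)$, and
\[
a_k^\top\Delta a_k=\frac{\alpha_0+\alpha_1}{1-\alpha_0}+o(r).
\]

Let $\tilde M=\hat\Sigma^{-1/2}M_d\hat\Sigma^{-1/2}$. The two diagonal blocks of
the positive semidefinite matrix $M_d$ have norm $O(p+t(J+\nu))$, by Lemmas
\ref{lem:sort} and \ref{lem:res}. Hence
\[
\|\tilde M-M_d\|=O\Big(\frac{p(J+\nu)}{\nu}\sqrt{\frac pn}\Big)
=O\Big(p\sqrt r\,\sqrt{\frac{J+\nu}{n}}\Big)=o(p\sqrt r).
\]
So Lemma \ref{lem:vec}(a) applies. The space $\cV$ contains
$\hat\Sigma^{-1/2}\cU$, and $\|\hat\Sigma^{-1/2}-I\|=o(\sqrt r)$. It follows
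that $\cV$ contains a vector $\beta_k=(a_k',E_ka_k')+o(\sqrt r)$, where
$a_k'=a_k+o(1)$ is a unit vector and $|E_ka_k'|^2=a_k^\top\Delta a_k+o(r)$.
Consequently
\[
\mathrm{dist}^2(Ba_k',\cV)\le\frac{|E_ka_k'|^2}{1+|E_ka_k'|^2}+o(r)
=\frac{\alpha_0+\alpha_1}{1+\alpha_1}+o(r)\le(1+\eps)r+o(r).
\]
The last step uses \eqref{alphas} and $\alpha_1=q\alpha_1+r\alpha_1$.

Choose $V$ orthonormal and put $B_1=V^\top B$. The vectors $a_k'$ are within
$o(1)$ of an orthonormal basis. For a unit vector $a=\sum_kc_ka_k'$, the vector
$\sum_kc_k\beta_k\in\cV$ has norm $O(1)$ and inner product $1+o(1)$ with $Ba$.
So the singular values of $B_1$ are bounded away from zero. The projection
$S_1=\col(VB_1)$ of $S$ onto $\cV$ has the smallest loss among the
$K$-dimensional subspaces of $\cV$, and
\begin{equation}\label{stepone}
\cL(S_1)=K^{-1}\|(I-VV^\top)B\|_F^2\le(1+\eps+o(1))\,r .
\end{equation}

\medskip\noindent\emph{Analysis of Step 2.} Condition on the first subsample.
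The vector $V^\top\bx$ is standard normal, has dimension $\prec1$, and has
inverse regression curve $B_1m$. Let $\bar Z$ refer to this curve and to the
second subsample, and let $\bar T_N=\sum_{j\le N}\bar Z^\top e_je_j^\top\bar Z$.
The range of $\bar T_N$ lies in $\col(B_1)$. The sample covariance matrix of
$V^\top\bx$ differs from $I$ by $\prec n^{-1/2}$, and $\lambda N\le\sqrt\nu$.
So Lemma \ref{lem:sort} gives, for all $N$ simultaneously,
\[
\|T_N-\bar T_N\|\prec\sqrt{N+\nu},\qquad
\bar T_N=n_2\sum_{j\le N}B_1\theta_j\theta_j^\top B_1^\top+o(\nu_2),
\]
where $\nu_2=n_2\eig_K(B_1\Gamma B_1^\top)\asymp\nu/\log n$. By \eqref{orders},
$p^{1/4}\sqrt{J+\nu}\,(\log n)^C=o(\nu_2)$ for every $C$. It follows that
$\hat\nu\le(1+o(1))\nu_2$.

Let $N_0\in[2J,4J)$ be a power of two. By \eqref{class},
$\sum_{j>N_0}\theta_j\theta_j^\top\preceq\Gamma/4$. Thus
\begin{equation}\label{Nzero}
\hat\nu\ge\eig_K(T_{N_0})-p^{1/4}\sqrt{N_0}\ge(3/4-o(1))\nu_2 .
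\end{equation}
Hence $\hat N\le N_0$ and $\eig_K(T_{\hat N})\ge\nu_2/3$. By the Davis--Kahan
theorem, the leading eigenspace of $T_{\hat N}$ is at distance
$\prec\sqrt{J+\nu}/\nu\asymp\sqrt{r/p}$ from $\col(B_1)$. Undoing the
standardization moves it by $\prec n^{-1/2}$. Both distances are $o(\sqrt r)$.
Since $\cL^{1/2}$ is a distance to $S$, we conclude that
$\cL(\hat S_*)^{1/2}\le\cL(S_1)^{1/2}+o(\sqrt r)$. Combine this with
\eqref{stepone} and let $\eps\to0$. \qed

\section{Proof of the lower bound in Theorem \ref{thm:minimax}}
\label{app:lower}

We take $\mu=0$, $\Sigma=I$, and $B$ uniformly distributed among the matrices
with orthonormal columns. Any law of $(z,u)$ with standard normal and uniform
marginals defines a model \eqref{model}: put $y=u$, and let $\bx$ be $Bz$ plus
an independent $N(0,I-P)$ vector. Again assume $r^*\to r_0$ and
$\nu/J\to\zeta$, and fix a small $\eps>0$ with $1+\eps<\kappa$.

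\subsection{The case $\zeta=\infty$}

Here $r^*\sim p/(p+\nu)$. Let $m_0:[0,1]\to\RR^K$ be a measurable map that
sends the uniform law to $N(0,I)$. Let $(u_0,u)$ be the positions at times $0$
and $t$ of a stationary reflecting Brownian motion on $[0,1]$. Put
$y'=m_0(u_0)$, $\lambda'=(1+\eps)\lambda$ and
$z=\sqrt{\lambda'}\,y'+\sqrt{1-\lambda'}\,g$, with $g$ an independent standard
normal vector. The cosine coefficients of $\bE(y'|u)$ are those of $m_0$
multiplied by $e^{-\pi^2j^2t/2}$. For a small fixed $t$, the model therefore
satisfies \eqref{class} once $J$ is large.

Given $y'$, the response $u$ is independent of $\bx$ and its law does not
involve $B$. So we may reveal $y'$ instead, and observe the linear model
$y'=\sqrt{\lambda'}B^\top\bx+\sqrt{1-\lambda'}\,g'$. Its design is ancillary,
and w.h.p.\ $X^\top X\preceq n'I$ with $n'=n(1+2\sqrt{p/n})^2$. The least
squares estimator is sufficient given the design. On this event it can be
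simulated by adding normal noise to a multiple of
\[
Y=\sqrt{\nu'}\,B+G,\qquad
\nu'=\frac{n'\lambda'}{1-\lambda'}=(1+\eps)\nu+o(p+\nu),
\]
where $G$ is $p\times K$ standard normal. It suffices to bound the Bayes risk
given $Y$.

We have $Y^\top Y=(p+\nu')(I+o(1))$ and $Y^\top(I-P)Y=p(I+o(1))$. So $\col(Y)$
has loss $(1+o(1))p/(p+\nu')$. Let $\ell_Y$ be its posterior loss and $P_Y$ the
projection onto it. The posterior is invariant under orthogonal maps that fix
$Y$, so
\[
\bE(P|Y)=P_Y\bE(P|Y)P_Y+\frac{K\ell_Y}{p-K}(I-P_Y).
\]
Thus every $K$-dimensional subspace has posterior loss at least
$(1-K/(p-K))\ell_Y$. The Bayes risk is at least $(1-o(1))r^*/(1+\eps)$, and we
let $\eps\to0$.

\subsection{The case $\zeta<\infty$}
\label{app:rough}

Now $n\lambda^2$ and $J\lambda$ are $O(J^2/n)$, and so tend to zero faster than
any power of $1/\log n$. Let $\tilde r=\min(r^*,1-\eps)$ and
$\tilde q=1-\tilde r$, so that $\tilde r\,\cI(\tilde q)\le p$. Let $v$ be the
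minimizer in Proposition \ref{prop:var} at $x=\lim\tilde q\nu/J$.

\medskip\noindent\emph{The prior.} Put
\[
v_j^0=(1+\eps)^2\,\frac\nu J\,v\big((1+\eps)j/J\big),
\]
which vanishes for $j>N$, where $N=O(J)$. Draw
$\theta_j\sim N(0,n^{-1}v_j^0I_K)$ independently of each other and of $B$. By
the law of large numbers,
\[
\lambda^{-1}\sum_j\theta_j\theta_j^\top\to(1+\eps)I,\qquad
\lambda^{-1}\sum_j(j/J)^{2s}\theta_j\theta_j^\top\to(1+\eps)^{1-2s}I
\]
in probability. So $m=\sum_j\theta_j\phi_j$ satisfies \eqref{class} with
probability tending to one, and then
$\|m\|_\infty^2\le2N\tr\Gamma=O(J\lambda)$.

\medskip\noindent\emph{Realizing the curve.} Let $\varphi$ be the $N(0,I_K)$
density. Let $\psi(z)=c_nz\mathbf 1\{|z|\le\log n\}$, with $c_n$ chosen so that
$\int z\psi^\top\varphi=I$. If $\int m=0$ and $\|m\|_\infty\log n\le1/2$, then
for large $n$
\begin{equation}\label{density}
\varphi(z)\{1+m(u)^\top\psi(z)\}
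\end{equation}
is a density with standard normal and uniform marginals, and
$\bE(z|u)=m(u)$. Conditioning the prior on \eqref{class} thus gives a prior on
$\cP_K$.

Compare \eqref{density} with
$\varphi(z-m(u))=\varphi(z)\exp\{m(u)^\top z-|m(u)|^2/2\}$. By Taylor's theorem
their squared Hellinger distance is at most $C\int|m|^4+o(1/n)$. The prior mean
of $\int|m|^4$ is $O(\lambda^2)=o(1/n)$. Hence the joint law of $B$ and the
data is within $o(1)$ in total variation of its law in the model
\begin{equation}\label{shift}
\bx_i=Bm(u_i)+g_i,\qquad g_i\sim N(0,I_p),
\end{equation}
under the unconditioned prior.

\medskip\noindent\emph{Reduction to a sequence model.} Let $\Phi$ be the
$n\times N$ matrix $(\phi_j(u_i))$. Then
$\bE\|n^{-1}\Phi^\top\Phi-I\|_F^2\le4N^2/n\to0$. With probability tending to
one, the least squares estimator of $(B\theta_j)$ in \eqref{shift}, which is
sufficient given the $u_i$, therefore has error covariance at least
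$((1+\eps)n)^{-1}I$. On this event, for any $\alpha\ge1+\eps$, the data can be
simulated from the $u_i$ and from $Y_j=\sqrt{\alpha n}\,B\theta_j+N(0,I_p)$,
$j\le N$. Given $B$, these vectors are independent, with
\begin{equation}\label{seq}
Y_j\sim N(0,I+v_jP),\qquad v_j=\alpha v_j^0 .
\end{equation}
Let $r=\tilde r/(1+\eps)^6$ and $q=1-r\ge\tilde q\ge\eps$. For $\alpha=1+\eps$,
Riemann sums give
\[
\sum_j\frac{v_j^2}{1+qv_j}\le(1+o(1))(1+\eps)^5\,\cI(\tilde q)<\frac pr.
\]
We may therefore choose $\alpha=\alpha_n\ge1+\eps$ so that
\begin{equation}\label{calib}
r\sum_j\frac{v_j^2}{1+qv_j}=p .
\end{equation}

\medskip\noindent\emph{The Bayes rule.} In \eqref{seq} the posterior density of
$P$ is proportional to $\exp\{\tr(PM)/2\}$, where
$M=\sum_jv_j(1+v_j)^{-1}Y_jY_j^\top$. Work in an eigenbasis of $M$. Sign
changes show that the posterior mean of $P$ is diagonal. Exchanging coordinates
$i$ and $k$ decreases $\tr(PM)$ by $(P_{ii}-P_{kk})(M_{ii}-M_{kk})$. Pairing
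each $P$ with its image under this exchange shows that the diagonal entries of
the posterior mean are ordered like those of $M$. So the Bayes rule is the
leading $K$-dimensional eigenspace $\cU$ of $M$.

The filter $d_j=rv_j/(1+v_j)$ corresponds to $\omega_j=rv_j/(1+qv_j)\le1/\eps$.
By \eqref{calib},
\[
\sum_j\omega_jv_j=p,\qquad\sum_j\omega_j^2(1+qv_j)=rp .
\]
Only $O(J)$ of the $v_j$ are nonzero, and at least $cJ$ of them exceed
$\frac12\max_jv_j$. So \eqref{omega} holds. The vectors
$\xi_j=B^\top Y_j\sim N(0,(1+v_j)I_K)$ are independent, and the last display
gives
\[
\bE\Lambda=I,\qquad
\bE\Delta=\frac{\sum_j\omega_j^2(1+v_j)}{p-\sum_j\omega_j^2}\,I=\frac rq\,I .
\]
The entries of $\Lambda$ and of $\Delta/r$ have variance $O(1/p+1/J)$. Apply
Lemma \ref{lem:vec}(b) conditionally on $B$ and the $\xi_j$. It shows that
$\cU$ is within $o(\sqrt r)$ of the graph of a matrix $E$ with
$E^\top E=(r/q)(I+o(1))$. The loss of this graph is
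$K^{-1}\tr\{E^\top E(I+E^\top E)^{-1}\}$. Hence $\cL(\cU)/r\to1$ in
probability, and the Bayes risk in \eqref{seq} is at least $(1-o(1))r$.

\medskip\noindent\emph{Conclusion.} If $r_0>0$, the $o(1)$ errors in total
variation are harmless. If $r_0=0$, a truncation is needed. In that case
$p=O(\nu)=O(J)$, so Bernstein's inequality makes the approximations of
$\Lambda$ and $\Delta$ hold w.h.p., and $\cL(\cU)\le2r$ w.h.p. Given any
randomized estimator $\hat S$ in \eqref{seq}, replace it by $\cU$ whenever
their distance, in the metric $\|P-P'\|_F/\sqrt{2K}$, exceeds $2\sqrt{2r}$.
When $\cL(\cU)\le2r$, the new estimator has loss at most
$\min\{\cL(\hat S),18r\}$. Therefore
\[
\bE\min\{\cL(\hat S),18r\}\ge(1-o(1))r .
\]
A change of law by $o(1)$ in total variation alters the left side by $o(r)$. In
both cases the minimax risk over $\cP_K$ is at least $(1-o(1))r$. Letting
$\eps\to0$ completes the proof. \qed

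\section{Proof of Theorem \ref{thm:dim}}
\label{app:dim}

(i) For $K\ge1$, \eqref{Nzero} gives $\hat K\ge K$ w.h.p. For any $K\ge0$, the
component of $V^\top\bx$ orthogonal to $\col(B_1)$ has inverse regression curve
zero. Apply Lemma \ref{lem:sort}(a) to this component, and use the
Courant--Fischer formula for the generalized eigenvalue problem. This gives
$\eig_{K+1}(T_N)_+\prec\sqrt N+N/\sqrt n\le2\sqrt N$ for all $N$. By
\eqref{regime}, $\hat K\le K$ w.h.p.

(ii) The assumptions imply $\nu=o(J)$. Use the priors and reductions of
Appendix \ref{app:rough} for both $K-1$ and $K$, with $x=0$ and
$\alpha=1+\eps$. For small $\eps$ we have $\sum_jv_j^2\le(1-c)p$, and
$\max_jv_j\to0$. Reveal the first $K-1$ columns of $B$. In their orthogonal
complement, of dimension $p_1=p-K+1$, it remains to test $Y_j\sim N(0,I)$
against $Y_j\sim N(0,I+v_j\beta\beta^\top)$, with $\beta$ uniform on the
sphere. Let $t$ be the inner product of two independent copies of $\beta$. The
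second moment of the likelihood ratio under the null hypothesis is
\[
\bE\prod_j(1-v_j^2t^2)^{-1/2}\le\bE\exp\{(1-c/2)p_1t^2/2\}\le(c/2)^{-1/2}
\]
for large $n$. The last step holds because the even moments of $\sqrt{p_1}\,t$
are at most those of $N(0,1)$. A bounded second moment prevents the two error
probabilities from both tending to zero. \qed

\section{Proof of Theorem \ref{thm:compare}}
\label{app:compare}

Here $p=o(\nu)$, $\lambda\le n^{-1/2}$ for large $n$, and
$r^*\sim pJ/(c_s\nu^2)\to0$. Normalize the model as in Appendix
\ref{app:upper}. For a regular $W$, write
\[
h=\tr W,\qquad\sigma=\bar Z^\top W\bar Z=O(\nu),\qquad
\eta=\sqrt{p(h+\sigma)},
\]
and let $\tilde M=\hat\Sigma^{-1/2}X^\top WX\hat\Sigma^{-1/2}$. Suppose that
$h\ge p/4$. The standardization changes $X^\top WX$ by
$O((h+\sigma)\sqrt{p/n})=o(\eta)$. Given $Z$, the off-diagonal block of
$X^\top WX$ is $N(0,(Z^\top W^2Z)I_{p-1})$. Lemma \ref{lem:sort}(a) and
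\eqref{wishart} therefore give
\[
\|\tilde M-hI-\sigma BB^\top\|=O(\eta),\qquad
|\tilde M_{21}|=(pZ^\top W^2Z)^{1/2}+o(\eta).
\]
Let $(\beta_1,\beta_\perp)$ be the leading unit eigenvector of $\tilde M$. Its
eigenvalue is $h+\sigma+O(\eta)$, and the last $p-1$ rows of the eigenvalue
equation give
\begin{equation}\label{tangent}
|\beta_\perp|\,(\sigma+O(\eta))=|\beta_1|\,|\tilde M_{21}| .
\end{equation}
The estimator has $\cL^{1/2}=|\beta_\perp|+O(\sqrt{p/n})
=|\beta_\perp|+o(\sqrt{r^*})$.

\medskip\noindent(i) The SIR matrix is a projection of rank $h=H-1$. It is
regular, since the slices have size $n/H+O(1)$ and $H\le\sqrt n$. Take the
model \eqref{density} with
\[
m=\sqrt\lambda\,(\sqrt{1-a}\,\phi_1+\sqrt a\,\phi_H),\qquad
a=\min\Big\{1,\frac{J^{2s}-1}{H^{2s}-1}\Big\}.
\]
It satisfies \eqref{class}, and $\int m'^2\le\pi^2\lambda\min(J,H)^2$. The
function $\phi_H$ integrates to zero over each interval $[(k-1)/H,k/H]$. So its
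average over the interval corresponding to a slice is $O(H/n)$. By Lemma
\ref{lem:sort}(b),
\[
\sqrt{\sigma/\nu}\le\sqrt{1-a}+(\log n)^C\min(J,H)/\sqrt n+O(H/n).
\]
If $H\le J$, this gives $\sigma\prec\nu H^2/n$, so that
$\sigma^2/h=o(\nu^2/J)$ and $\sigma=o(H)$. If $H>J$, it gives
$\sigma\le\nu(1-(J/H)^{2s}+o(1))$. In both cases
\[
\frac{\sigma^2}{h}\le(c_s'+o(1))\frac{\nu^2}{J},\qquad
c_s'=\max_{t\ge1}\frac{(1-t^{-2s})^2}{t}=\frac{16s^2}{(4s+1)^{2+1/(2s)}} .
\]

If $h\ge p/4$, then $W^2=W$ gives $|\tilde M_{21}|=(1+o(1))\eta$. Also
$\sigma/\eta\le\sigma/\sqrt{ph}$. By \eqref{tangent},
$\cL\ge(1-o(1))pJ/(c_s'\nu^2)$. This is the claim, because
$c_s/c_s'=(2s+1)(4s+1)/(8s^2)$.

If $h<p/4$, then $H\le J$, and Lemma \ref{lem:sort}(a) gives
$\tilde M_{11}\le p/3$. On the other hand $\eig_1(\tilde M)\ge(1-o(1))p$,
because $W$ is a nonzero projection. As $\tilde M$ is positive semidefinite,
$\beta_1^2\eig_1(\tilde M)\le\tilde M_{11}$. So $\cL\ge1/2$ w.h.p., which is
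more than required.

\medskip\noindent(ii) Put $\ell=L+1$, $\delta=\ell/n$ and
$W_0=W+\Pi_{[1,n]}$. Grouping the windows in \eqref{Ws} by $k$ modulo $\ell$
shows that $W_0$ is the average of $\ell$ slicing projections. Hence
$0\preceq W_0\preceq I$ and $W^2=W_0^2-\Pi_{[1,n]}$. For
$\ell\le i\le n-\ell+1$ we have $(W_0)_{ik}=(\ell-|i-k|)_+/\ell^2$. On these
rows $(W_0)_{ii}=1/\ell$, and $(W_0^2)_{ii}=(2/3+o(1))/\ell$ does not depend on
$i$. Since $\tr W_0=(n+\ell-1)/\ell$, the remaining diagonal entries of $W_0$
sum to $O(1)$, and so do those of $W_0^2\preceq W_0$. Thus $W$ and $W^2$ are
regular and $h\asymp J$. As $\nu=o(J)$, Lemma \ref{lem:sort} gives
\[
Z^\top W^2Z=(2/3+o(1))/\delta .
\]

It remains to bound $\sigma$ from below. Let $\bar m$ be the mean of $m$ on an
interval $[a,b]$. By the Cauchy--Schwarz inequality,
\begin{align*}
\int_a^b(m-\bar m)^2&=\frac1{b-a}\iint_{a<t_1<t_2<b}(m(t_2)-m(t_1))^2\,dt_1dt_2\\
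&\le\frac12\int_a^bm'(t)^2(t-a)(b-t)\,dt .
\end{align*}
The weight $\frac12(t-a)(b-t)$ can only increase when a window truncated at the
boundary is replaced by the full window. Its average over the $\ell$ slicings
is therefore at most $(1+o(1))\delta^2/12$, uniformly in $t$. By Lemma
\ref{lem:sort}(b) we may replace $\tilde m$ by $m$ at a cost of $o(\nu)$. So
\[
\sigma\ge n\Gamma\Big(1-\frac{\pi^2J^2\delta^2}{12}\Big)-o(\nu)
\ge\Big(\frac45-o(1)\Big)\nu .
\]
Finally $\eta=O(\sqrt{pJ})=o(\nu)$, and \eqref{tangent} yields
\[
\cL\le(1+o(1))\,\frac{2p/(3\delta)}{(4\nu/5)^2}
=(1+o(1))\,\frac{25\sqrt5\,\pi}{48\sqrt3}\,\frac{pJ}{\nu^2}.
\]
Since $c_1=6/(5\sqrt5)$, the right side is $(5\pi/(8\sqrt3)+o(1))\,r^*$. \qed

\end{appendices}

\end{document}
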